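# On Continuous Column-Row Matrix Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let a real matrix depend continuously on a point of a compact metric space of dimension $d$. We ask how many columns and rows a CUR approximation needs if the selected indices may change, but the middle factor, padded with zeros, must be continuous. For families of constant rank $k$, we show that $k+d$ always suffice for an exact decomposition and are sometimes necessary. Noise creates a second sharp threshold. With $d+s$ columns and rows, the worst-case amplification of noise in the Frobenius norm lies between two positive powers of $d$ when $k\le s<k(k+1)/2$ are fixed, and is $O(k)$ for every $d$ when $s\ge k(k+1)/2$. Finally, for nowhere vanishing families and $r\ge6$, spectral error $\|A\|_F/\sqrt r$ takes $d+\Theta(r\log(2+d/r))$ columns and rows in the worst case.**

## I. Introduction

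Many of the matrices that one wishes to compress come in families, indexed by time or by the parameters of a model. A CUR approximation represents a matrix through a few of its own columns $C$ and rows $R$. For a single matrix its cost is well understood. A matrix of rank $k$ is reproduced by $k$ columns and rows. For a general matrix, the same number gives a Frobenius error within a factor $k+1$ of the best rank $k$ error [16], and $O(k/\varepsilon)$ of them give a factor $1+\varepsilon$ [4].

Hamm and Huang [9] ask how many columns and rows to take, and seek a middle factor $f(A)$ which satisfies $A=Cf(A)R$ and changes little when $A$ does. For fixed index sets there is now a detailed perturbation theory [9], [10], [11]. However, a fixed choice may degenerate as the matrix moves. Algorithms for parameter-dependent matrices then change the indices [14], and the factors jump. The closest earlier work known to us that avoids jumps is the restricted invertibility theorem of Fan et al. [7]. It joins well-conditioned coordinate subspaces continuously along one real parameter, with a multiplicative loss in dimension.

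To let the indices change, we pad the middle factor with zeros. A *$d$-parameter family* is a continuous map $A:X\to\mathbb R^{m\times n}$, where $X$ is a compact metric space of covering dimension at most $d$, such as a compact subset of $\mathbb R^d$. A *stable core of size $N$* is a continuous map $F:X\to\mathbb R^{n\times m}$ such that each $F(t)$ has at most $N$ nonzero rows and at most $N$ nonzero columns. If these are indexed by $J$ and $I$, then
$$AFA=C\,F(J,I)\,R,\qquad C=A(:,J),\quad R=A(I,:).$$
When $X$ is itself a set of matrices, $F$ plays the role of $f$. Two questions arise:

- What is the smallest size of a stable core with $A=AFA$?
- How many further columns and rows are needed to control noise?

Patching local choices with a partition of unity gives size $(d+1)k$. We show that the worst-case answer to the first question, for constant rank $k$, is exactly $k+d$ (Theorem II.1).

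For the second question, size $k+d$ already gives a Frobenius error bound that is independent of $m$, $n$ and any singular value gap. For $k\ge2$, however, this bound must deteriorate as $d$ grows, and the deterioration stops exactly at size $d+k(k+1)/2$ (Theorem IV.1). Along curves, $k+1$ columns and rows give an error factor $10(k+1)$ (Proposition IV.2). For additive spectral error, we determine the number of indices needed beyond $d$ up to a constant factor. It contains a logarithm that is absent for a single matrix (Corollary III.3).

The upper bounds adapt a principle from critical point theory: a $d$-dimensional family can descend past critical points of Morse index greater than $d$ [13]. Our potentials are in the spirit of barrier and determinant arguments for sparsification [2], [15], and use ridge leverage scores [5]. For a fixed vector configuration, the count $k+d$ is related to the connectivity of matroid complexes [3].

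These are existence results, and we claim no running time or modulus of continuity. The cores in Sections III and IV may have rank larger than $k$.

## II. Exact CUR Decomposition

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A_k$ for a best rank $k$ approximation of $A$, and $A^\dagger$ for its pseudoinverse. The parameter $t$ is usually suppressed. Implied constants and $c_0$ are absolute. We use two facts about $X$, which also hold for its closed subsets [12, Chapters V and VI]:

- (D1) Every open cover has a finite open refinement in which each point lies in at most $d+1$ sets.
- (D2) Every continuous map $X\to\mathbb R^{d+1}$ is a uniform limit of continuous maps without zeros.

**Theorem II.1.** *Let $A$ be a $d$-parameter family of constant rank $k\ge1$. Then there is a stable core of size $k+d$ with $A=AFA$. It has the form $F=D(D'AD)^\dagger D'$ with $D$ and $D'$ diagonal. For every $k$ and $d$, there is such a family for which no smaller size is possible.*

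Thus the core is a weighted pseudoinverse of the intersection $A(I,J)$. Each half of the theorem rests on a lemma that we use throughout.

Call a coordinate of $x\in[0,1]^n$ *free* if it lies in $(0,1)$. A *penalty* is a function $\psi\in C[0,1]\cap C^2(0,1)$ with $\psi''<0$, $\psi'(0+)=+\infty$ and $\psi'(1-)=-\infty$. We consider potentials
$$\Psi(t,x)=\Phi(t,x)+\sum_j\psi(x_j).$$
Here $\Phi$ is defined on a relatively open subset of $X\times[0,1]^n$, and is jointly continuous along with its first two derivatives in $x$. A point is *critical* if $\partial_j\Psi=0$ for all of its free coordinates.

**Lemma II.2.** *Suppose that $K=\{\Psi\le c\}$ is compact and contains the graph of a continuous map $X\to[0,1]^n$. Suppose that at every critical point of $K$ with more than $N$ free coordinates, the Hessian of $\Psi$ in those coordinates has at least $d+1$ negative eigenvalues. Then $K$ contains the graph of a continuous map having at most $N$ free coordinates at every $t$.*

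*Proof.* Suppose that the current map $x$ has at most $q$ free coordinates everywhere, where $q>N$. Fix a $q$-dimensional face $G$ of the cube. On the closed set $x^{-1}(G)$, we will move $x$ into $\partial G$ without increasing $\Psi$ and without moving points already in $\partial G$. Distinct $q$-faces meet only in their boundaries, so these changes fit together, and the lemma follows by downward induction on $q$.

Identify $G$ with $[-1,1]^q$ by $y_j=2x_j-1$, and put $\rho=\|y\|_\infty$. We alternate two moves.

*Outer move.* The gradient of $\Phi$ is bounded on $K$. Each term $y_j\psi'(x_j)$ is at most $|\psi'(1/2)|$ and tends to $-\infty$ as $|y_j|\to1$. So for some $0<\eta<1/4$, the radial derivative of $\Psi$ is negative at all points of $K$ with $1-4\eta\le\rho<1$. Moving such a point radially outward decreases $\Psi$ and keeps it in $K$. The outer move is the radial map replacing $\rho$ by
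$$\min\{1,\max\{\rho,\,4\rho-3+12\eta\}\}.$$
It fixes the points with $\rho\le1-4\eta$ and sends those with $\rho\ge1-3\eta$ to $\partial G$.

*Inner move.* Let $K'$ be the compact part of $K\cap(X\times G)$ where $\rho\le1-\eta$. Let $g$ and $H$ be the gradient and Hessian of $\Psi$ in $y$. By compactness there is $a>0$ such that, wherever $\|g\|\le2a$ in $K'$, we have $\rho\le1-2\eta$ and $H$ has $d+1$ eigenvalues below $-a$. Let $X'$ be the closed set of parameters sent to such points. On $X'$, the positive part $B$ of $-H-aI$ is continuous and has rank at least $d+1$.

For every $\theta>0$ there is a continuous $v$ on $X'$ such that $\|v+g\|\le\theta^2$ and $Bv$ has no zero. To see this, cover $X'$ by finitely many closed sets, on each of which a fixed minor of $B$ of order $d+1$ does not vanish. Start with $v=-g$. On one such set, (D2) lets us perturb $d+1$ coordinates of $v$ so that the corresponding $d+1$ coordinates of $Bv$ have no common zero. Extend the perturbation by Tietze's theorem. Treat the sets in turn, with perturbations too small to undo the earlier steps.

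The unit vector $h=Bv/\|Bv\|$ satisfies $h^THh\le-a$. It also satisfies $g^Th\le\theta^2$, because $v^TBv\ge0$. The inner move is
$$y\mapsto y+\theta\chi_1h-\theta^2\chi_2g.$$
Here $\chi_1,\chi_2\in[0,1]$ are continuous cutoffs. The first equals one where $\|g\|\le a$ in $K'$ and vanishes off $X'$. The second equals one for $\rho\le1-2\eta$ and vanishes for $\rho\ge1-\eta$.

Where $\rho\le1-2\eta$, Taylor's formula bounds the change in $\Psi$ by
$$-\theta^2\left(\|g\|^2+\tfrac a2\chi_1^2\right)+o(\theta^2)\le-\theta^2\min\{a^2,a/2\}+o(\theta^2),$$
uniformly on $K'$. Elsewhere the move is a short gradient step or the identity. We can therefore fix $\theta$, independently of the current map, so that the move has length less than $\eta$, never increases $\Psi$, and lowers $\Psi$ by a fixed positive amount where $\rho\le1-2\eta$.

After an inner move followed by an outer move, each point has either lost this amount of potential or reached $\partial G$, where it stays. Since $\Psi$ is bounded on $K$, finitely many rounds suffice. □

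We check the hypothesis as follows. Suppose that $\nabla_x^2\Phi\preceq H$ with $H\succeq0$. After rescaling the free coordinates by $|\psi''(x_j)|^{-1/2}$, the penalty contributes $-I$ to the Hessian. Hence the number of nonnegative eigenvalues of the Hessian of $\Psi$ in the free coordinates is at most
$$\min\Big\{\operatorname{rank}H,\ \sum_{j\text{ free}}\frac{H_{jj}}{|\psi''(x_j)|}\Big\}.\tag{1}$$

The second lemma shows that a small stable core must, at some parameter, make an extreme choice of columns.

**Lemma II.3.** *Let $z_1,\dots,z_n$ lie in an open half-space of $\mathbb R^\nu$ bounded by a hyperplane through the origin, and let $z_0$ be an interior point of the cone they generate. On the $(n-\nu)$-dimensional polytope*
$$P=\Big\{t\ge0:\sum_jt_jz_j=z_0\Big\},$$
*consider the family $A(t)=[\sqrt{t_1}a_1,\dots,\sqrt{t_n}a_n]$, where the vectors $a_j$ are arbitrary. Let $F$ be a stable core of size less than $n$. Then there are $t\in P$ and a nonzero linear functional $\varphi$, nonnegative on every $z_j$, such that*
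$$\operatorname{range}A(t)F(t)\subset\operatorname{span}\{a_j:\varphi(z_j)=0\}.$$

*Proof.* Put $w_j(t)=t_j\|F(t)(j,:)\|$ and $z(t)=\sum_jw_j(t)z_j$. If some $z(t)$ lies on the boundary of the cone, a supporting functional at that point has the required property.

Otherwise every $z(t)$ is a combination $\sum_jc_j(t)z_j$ with all $c_j(t)>0$. The coefficients can be chosen continuously near each point, because the $z_j$ span, and then globally by a partition of unity. The field $h=c-w$ satisfies $\sum_jh_jz_j=0$, and $h_j(t)>0$ whenever $t_j=0$. By compactness, $t\mapsto t+\theta h(t)$ maps $P$ into itself for small $\theta>0$. At a Brouwer fixed point we have $w=c>0$. All $n$ rows of $F$ are then nonzero, a contradiction. □

*Proof of Theorem II.1.* The projection $\Pi=A^\dagger A$ is continuous because the rank is constant. Let $p=1/(k+2)$, and take
$$\Phi=-\log\det\big(I-\Pi+\Pi\operatorname{diag}(x)\Pi\big),\qquad \psi(x)=\Gamma x^p+\sqrt{1-x},$$
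on the set where the determinant is positive. Then $\Phi\ge0$, and the sublevel sets of $\Psi$ are compact. The constant map $x_j=\Gamma^{-1/p}$ has
$$\Psi\le c:=2n+(k/p)\log\Gamma.$$
Choose $\Gamma>1$ so large that $c<\Gamma$. No point of $K$ then has a coordinate equal to one.

The Hessian $H$ of $\Phi$ is positive semidefinite, with $H_{jj}=(\partial_j\Phi)^2$. Moreover $\partial_j\Phi\le0$ and $\sum_jx_j|\partial_j\Phi|=k$. At a critical point, each free coordinate satisfies
$$|\partial_j\Phi|=\psi'(x_j)\le\frac{x_j|\psi''(x_j)|}{1-p}.$$
Therefore
$$\sum_{j\text{ free}}\frac{H_{jj}}{|\psi''(x_j)|}\le\frac1{1-p}\sum_jx_j|\partial_j\Phi|.\tag{2}$$
The right side is $k/(1-p)<k+1$. By (1), Lemma II.2 applies with $N=k+d$.

We obtain a continuous $D=\operatorname{diag}(\sqrt{x_j})$ with at most $k+d$ nonzero entries and $\operatorname{rank}AD=k$. The same argument for $A^T$ gives $D'$. If $A=YZ$ is a rank factorization, then $D'Y$ and $ZD$ have rank $k$, so $(D'AD)^\dagger=(ZD)^\dagger(D'Y)^\dagger$. This gives $AFA=A$. The core is continuous because $D'AD$ has constant rank.

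For the lower bound, use Lemma II.3 with $\nu=k$ and $n=k+d$. Let the $z_j=a_j$ be the standard basis vectors followed by $d$ more copies of the first, and let $z_0=(1,\dots,1)^T$. Then $A(t)A(t)^T=I_k$. A stable core of size less than $k+d$ has $\operatorname{rank}AF<k$ at some $t$, and there $\|A-AFA\|\ge1$. □

In particular, no continuous exact core on the set of all $m\times n$ matrices of rank $k$ can omit a column of every matrix: take $d=n-k$ and pad this example with zero rows.

## III. Column Selection and CUR Approximations

For general matrices we choose nonnegative diagonal weights, $W$ for the columns and $W'$ for the rows, and set
$$Q=(I+AWA^T)^{-1},\qquad Q'=(I+A^TW'A)^{-1},\qquad F=WA^TQAQ'A^TW'.\tag{3}$$
Continuous weights with at most $N$ nonzero entries each give a stable core of size $N$.

**Proposition III.1.** *In both the spectral and Frobenius norms, the core (3) satisfies*
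$$\|A-AFA\|\le\|Q^{1/2}A\|+\|AQ'^{1/2}\|.$$
*If both terms on the right are at most $\tau$ in the spectral norm, then for every $k$,*
$$\|A-AFA\|_F^2\le\|A-A_k\|_F^2+4k\tau^2.$$

*Proof.* We have $AFA=(I-Q)A(I-Q')$, so $A-AFA=QA+(I-Q)AQ'$. The first claim follows because $0\preceq Q,Q'\preceq I$.

The operator $\mathcal L(Y)=Y-(I-Q)Y(I-Q')$ is self-adjoint for the Frobenius inner product, with spectrum in $[0,1]$. Thus $\|\mathcal LA\|_F^2\le\langle A,\mathcal LA\rangle$. Write $E=A-A_k$. Then $\langle E,\mathcal LE\rangle\le\|E\|_F^2$, and
$$\langle A_k,\mathcal LA_k\rangle\le\|Q^{1/2}A_k\|_F^2+\|A_kQ'^{1/2}\|_F^2\le2k\tau^2.$$
Since $E^TA_k=0$ and $A_kE^T=0$, we also have
$$|\langle E,\mathcal LA_k\rangle|=|\langle QE,A_kQ'\rangle|\le k\|QE\|\,\|A_kQ'\|\le k\tau^2.$$
Expanding $\langle A,\mathcal LA\rangle$ completes the proof. □

**Theorem III.2.** *Let $A$ be a $d$-parameter family, let $\tau:X\to(0,\infty)$ be continuous, and let $r\ge1$ satisfy*
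$$\sum_i\frac{\sigma_i(A)^2}{\sigma_i(A)^2+\tau^2}\le r\quad\text{on }X.$$
*Then there is a stable core of size $d+O(r\log(2+d/r))$ such that, for every $t$ and $k$,*
$$\|A-AFA\|\le2\tau,\qquad\|A-AFA\|_F^2\le\|A-A_k\|_F^2+4k\tau^2.$$

*Proof.* Let $b_j$ be the columns of $(AA^T+\tau^2I)^{-1/2}A$, and put $p_j=\max\{\|b_j\|^2,1/n\}$. Then $p_j\le1$ and $\sum_jp_j\le2r$. Define
$$M(x)=I+2\sum_j(x_j/p_j-1)b_jb_j^T,$$
and let $\Phi=-\log\det M$ on the set where $M\succ0$. With $W=\operatorname{diag}(2x_j/(p_j\tau^2))$, the condition $M\succ0$ says that $AA^T\prec\tau^2(I+AWA^T)$. It therefore implies $\|Q^{1/2}A\|<\tau$. By Proposition III.1 and symmetry, it suffices to find a continuous, sparse $x$ with $M\succ0$.

Let
$$\beta=\Big(\frac{r}{32(r+d)}\Big)^2,\qquad L=\log(1+1/\beta),\qquad\omega(x)=\sqrt{x(1-x)}.$$
Take $\psi=\psi_0+\omega/n$, where
$$\psi_0(0)=0,\qquad\psi_0'(x)=3+\frac1L\log\frac{1+\beta}{x+\beta}\in[3,4].$$
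The map $x=(p_j)$ has $M=I$ and $\Psi\le9r$. Take $c=9r$; the set $K$ is compact. Since $\Phi\ge-\operatorname{tr}(M-I)\ge-2\sum_jx_j$, we have $\sum_jx_j\le9r$ on $K$.

The Hessian $H$ of $\Phi$ is positive semidefinite. At a critical point, $H_{jj}=(\partial_j\Phi)^2=\psi'(x_j)^2$ for free $j$. The Cauchy–Schwarz inequality and the bound $\omega'^2\le|\omega''|/2$ give
$$\frac{\psi'(x)^2}{|\psi''(x)|}\le16L(x+\beta)+\frac1{2n}.$$
Also $16L\beta\le16\sqrt\beta=r/(2(r+d))$. By (1), a critical point of $K$ with $q$ free coordinates has at least
$$q\Big(1-\frac r{2(r+d)}\Big)-144Lr-\frac12$$
negative eigenvalues. This exceeds $d$ when $q>d+300Lr$.

Lemma II.2 now gives a map with at most $d+300Lr$ free coordinates. At most $9r$ coordinates equal one, and $L=O(\log(2+d/r))$. □

If the rank exceeds $k\ge1$ everywhere and $0<\varepsilon\le1$, we may take $\tau^2=\varepsilon\|A-A_k\|_F^2/(4k)$ and $r=5k/\varepsilon$. The squared Frobenius error is then within a factor $1+\varepsilon$ of the best rank $k$ error. For the spectral estimate, the size in Theorem III.2 is sharp, including the logarithm.

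**Corollary III.3.** *For $r\ge6$, let $N(r,d)$ be the least $N$ such that every nowhere vanishing $d$-parameter family has a stable core of size $N$ with $\|A-AFA\|\le\|A\|_F/\sqrt r$. Then*
$$N(r,d)=d+\Theta\big(r\log(2+d/r)\big).$$

*Proof.* Apply Theorem III.2 with $\tau=\|A\|_F/(2\sqrt r)$ and with $4r$ in place of $r$. The lower bound is Example 1 below. □

## IV. Perturbations of Continuous CUR Decompositions

We now consider noisy families $\tilde A$. Let $\kappa(k,d,s)$ be the infimum of the numbers $\kappa$ with the following property. For every $d$-parameter family $\tilde A$, of matrices of any size, and every continuous $\delta>0$ with $\|\tilde A-\tilde A_k\|_F\le\delta$, there is a stable core of size $d+s$ such that
$$\|\tilde A-\tilde AF\tilde A\|_F\le\kappa\delta\quad\text{on }X.$$
If $\tilde A=A+E$ with $\operatorname{rank}A\le k$, any positive continuous bound on $\|E\|_F$ may serve as $\delta$. Large identity matrices show that $\kappa(k,d,s)\ge1$.

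**Theorem IV.1.** *Let $k\ge1$ and $d,s\ge0$ be integers.*

*(i) If $s<k$, then $\kappa(k,d,s)=\infty$.*

*(ii) If $s\ge k$, then*
$$\kappa(k,d,s)\le c_0k^{3/2}\big(60k^2(d+1)\big)^\alpha,\qquad\alpha=\frac{3k(s+1)}{(s-k+1)^2}.$$

*(iii) If $k\le s<k(k+1)/2$, then*
$$\kappa(k,d,s)\ge\frac1{12k^{3/2}}\Big(\frac d{2k}\Big)^{k/(4s)}.$$
*When $s=k\ge2$, the exponent may be replaced by $1$.*

*(iv) If $s\ge k(k+1)/2$, then $\kappa(k,d,s)\le c_0k$.*

For $2k\le s<k(k+1)/2$, the exponents in (ii) and (iii) are both of order $k/s$. For any fixed $\eta>0$, the bound in (ii) is polynomial in $k$ and $d$ once $s\ge(1+\eta)k$.

*Proof.* Part (i) follows from the example in the proof of Theorem II.1 by letting $\delta\to0$. Part (iii) is Example 2 below. For the upper bounds, Proposition III.1 and symmetry allow us to treat only the columns.

*Reduction.* Obtain $A$ from $\tilde A$ by replacing each singular value $\sigma_i$ with $\max\{\sigma_i-\sigma_{k+1},0\}$. Then $A$ is continuous and has rank at most $k$, and $E=\tilde A-A$ satisfies $\|E\|_F^2\le(k+1)\delta^2$. Divide by $\sqrt{k+1}\,\delta$, so that $\|E\|_F\le1$.

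Let $a_j$ be the columns of $A$, and put
$$c_j=a_j^T(I+AA^T)^{-1}a_j+\|E(:,j)\|^2+1/n,\qquad\text{so that}\quad\sum_jc_j\le3k.$$
For $w\ge0$ and $W=\operatorname{diag}(w)$, define
$$M=I+AWA^T,\quad T=\operatorname{tr}(A^TM^{-1}A),\quad Z=\sum_jc_jw_j,\quad\Lambda=\log\frac{\det M}{\det(I+AA^T)}.$$
Since $EWE^T\preceq ZI$, we have $M\preceq2(1+Z)(I+\tilde AW\tilde A^T)$. With $Q$ formed from $\tilde A$ as in (3), it follows that
$$\|Q^{1/2}\tilde A\|_F\le1+\sqrt{2T(1+Z)}.\tag{4}$$
The arithmetic–geometric mean inequality on the range of $A$ also gives
$$\Lambda\le k\log(1+Z/k).\tag{5}$$

*Proof of (ii).* We first find a starting map. At $w=\mathbf 1$ we have $T\le k$, $Z\le3k$ and $\Lambda=0$. For fixed $t$, minimize $Z$ subject to $w\ge0$ and $AWA^T=AA^T$. A basic optimal solution has at most $k(k+1)/2\le k^2$ nonzero entries. The inequalities
$$T<2k,\qquad Z<4k,\qquad-\Lambda<1$$
persist for nearby $t$ and are convex in $w$. By (D1) and a partition of unity, some continuous $w^0$ satisfies them with at most $n_0=k^2(d+1)$ nonzero entries.

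Put $u=s-k+1$ and
$$\gamma=\frac{ku}{2k+u},\qquad p=\frac u{3k+u},\qquad Z_1=4k\,n_0^{3k/u}.$$
Hölder's inequality gives $\sum_j(c_jw_j^0)^p\le Z_1^p$. Use the coordinates $x_j=c_jw_j/\Gamma$, with $\Gamma>4k$ to be chosen, and take
$$\Phi=-\Lambda+\gamma\log(1+T),\qquad\psi(x)=\frac{2k}p\Big(\frac{\Gamma x}{Z_1}\Big)^p+\frac{\sqrt{1-x}}n.$$
The starting map has $\Psi\le c:=\gamma\log(3k)+2+2k/p$.

Next we bound $T$ and $Z$ on $K$. Let $Y=\log(1+Z/k)$. Then $Y\le\log(2Z_1/k)+(Z/Z_1)^p/p$. Since $\gamma\le k$ and $\sum_j(c_jw_j)^p\ge Z^p$,
$$\sum_j\psi(x_j)\ge(k+\gamma)\big(Y-\log(2Z_1/k)\big).$$
Together with (5), this gives
$$\gamma\big(\log(1+T)+Y\big)\le c+(k+\gamma)\log(2Z_1/k).$$
We have $(k+\gamma)/\gamma=2(s+1)/u$ and $2+2k/p\le(k+\gamma)(4+6k/u)$. Hence
$$(1+T)(1+Z/k)\le3k\Big(8e^4(e^2n_0)^{3k/u}\Big)^{2(s+1)/u}.$$
As $(s+1)/u=1+k/u\le1+\alpha/3$ and $(8e^4)^{1/3}e^2<60$, we conclude that
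$$\sqrt{(1+T)(1+Z)}=O\big(k(60n_0)^\alpha\big)\quad\text{on }K.\tag{6}$$
This bound does not involve $\Gamma$. For large $\Gamma$, no point of $K$ has a coordinate equal to one.

It remains to count eigenvalues. Let
$$\ell_j=a_j^TM^{-1}a_j,\qquad g_j=\frac\gamma{1+T}\|A^TM^{-1}a_j\|^2.$$
Then $\partial\Phi/\partial w_j=-(\ell_j+g_j)$, and
$$\sum_jw_j\ell_j=\operatorname{tr}(I-M^{-1})\le k,\qquad\sum_jw_jg_j=\frac{\gamma\operatorname{tr}\big(A^T(M^{-1}-M^{-2})A\big)}{1+T}\le\gamma.$$
In the variables $w$, the Hessian of $\Phi$ is at most
$$H=-\nabla^2\Lambda+\frac\gamma{1+T}\nabla^2T\succeq0,$$
and $H_{jj}=\ell_j^2+2\ell_jg_j\le(\ell_j+g_j)^2$. The estimate (2) is unaffected by rescaling coordinates, so it applies here. At a critical point, the number of nonnegative eigenvalues is therefore at most
$$\frac{k+\gamma}{1-p}=(s+1)\frac{6k+2u}{6k+3u}<s+1.$$
Lemma II.2 gives continuous weights with at most $d+s$ nonzero entries. Combining (4) and (6) and restoring the factor $\sqrt{k+1}\,\delta$ proves (ii).

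*Proof of (iv).* Drop the first term in the definition of $c_j$. Then $\sum_jc_j\le2$, and (4) still holds. Take
$$x_j=c_jw_j/4,\qquad\Phi=T/k+Z,\qquad\psi(x)=\sqrt{x(1-x)}/n.$$
The map $w=\mathbf 1$ has $\Psi\le c:=7/2$. On $K$ we have $T<4k$ and $Z<4$, so no coordinate equals one.

The convex function $T$ depends on $w$ only through $AWA^T$, which lies in a space of dimension at most $k(k+1)/2$. Thus $\nabla^2\Phi$ has rank at most $k(k+1)/2$. By (1), Lemma II.2 applies with $N=d+k(k+1)/2$. The right side of (4) is $O(\sqrt k)$, which proves (iv). □

At $s=k$, the bound in (ii) grows faster than exponentially in $k$. We do not know whether a bound polynomial in both $k$ and $d$ holds there. For curves, a different argument gives a linear bound.

**Proposition IV.2.** *For every $k\ge1$, we have $\kappa(k,1,k)\le10(k+1)$.*

We use two facts about volume sampling. Let $B$ have $n>k$ independent columns, and let $\mu(J)$ be proportional to $\det(B(:,J)^TB(:,J))$ on sets of size $k$. Let $e(J)$ be the squared Frobenius error of projecting $B$ onto the columns in $J$.

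- The mean of $e(J)$ under $\mu$ is at most $(k+1)\|B-B_k\|_F^2$ [6].
- Consider the reversible chain which deletes a uniformly chosen element and adds one according to the conditional law of $\mu$. Its spectral gap is at least $1/k$ [1, Theorem 1.1]. So the stationary flow out of any collection $\mathcal S$ is at least $\mu(\mathcal S)(1-\mu(\mathcal S))/k$.

*Proof.* We choose the column weights. If $n\le k$, give all columns a large weight. Otherwise form $B$ by appending the rows $\sigma I_n$ to $\tilde A$, where $0<n\sigma^2\le\min_X\delta^2$. Then $\mu$ and $e$ are continuous in $t$, and $\|B-B_k\|_F^2\le2\delta^2$.

Call $J$ *good* at $t$ if $e(J)<16k(k+1)\delta^2$. By Markov's inequality, the other sets have total mass $b\le1/(8k)$. Join two good sets if they differ by one exchange. If every connected component had mass at most $2/3$, summing the flows out of the components would give $b\ge(1-b)/(3k)$, which is false. So some component $\mathcal G_t$ has mass greater than $2/3$.

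On a neighborhood of $t$, the members of $\mathcal G_t$ remain good and their total mass remains above $1/2$. Components belonging to overlapping neighborhoods therefore intersect. By (D1), refine these neighborhoods to a finite cover $O_i$ of multiplicity at most two, with components $\mathcal G_i$ and a subordinate partition of unity $\chi_i$. Fix $J_i\in\mathcal G_i$.

Where $\chi_i=1$, give weight $\Gamma$ to the columns in $J_i$. If $O_i$ meets $O_{i'}$, follow a fixed path from $J_i$ to $J_{i'}$ in $\mathcal G_i\cup\mathcal G_{i'}$ as $\chi_{i'}$ goes from zero to one. For each exchange, first raise the entering weight to $\Gamma$ and then lower the departing weight to zero.

These weights are continuous, have at most $k+1$ nonzero entries, and always equal $\Gamma$ on some good set $J$. Hence
$$\|Q^{1/2}\tilde A\|_F^2\le\min_G\Big(\|\tilde A-\tilde A(:,J)G\|_F^2+\frac{\|G\|_F^2}\Gamma\Big)\le e(J)+\frac{\|B(:,J)^\dagger B\|_F^2}\Gamma.$$
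For large $\Gamma$, this is at most $25(k+1)^2\delta^2$ throughout $X$. Choose the row weights in the same way and apply Proposition III.1. □

## V. Extremal Examples

The two remaining lower bounds come from Lemma II.3. In each case we build a cone all of whose proper faces are poor choices of columns.

**Example 1.** We prove the lower bound in Corollary III.3. Let $\ell=\lfloor r/6\rfloor$.

If $d<5\ell$, take the constant family $I_{6\ell-1}$. Omitting a column causes error at least $1>\|A\|_F/\sqrt r$. So $N(r,d)\ge6\ell-1\ge d+\ell$, which suffices in this range.

If $d\ge5\ell$, let $b=\lfloor\log_5(d/\ell)\rfloor$. We use a standard polytope with few vertices and large inradius (cf. [8]). Split $\mathbb R^{\ell b}$ into $\ell$ orthogonal blocks of dimension $b$. On the unit sphere of each block, choose a $1/2$-net with at most $5^b$ points. Repeat points to obtain $n=d+\ell b+1$ unit vectors $u_j$. Every $y$ has norm at least $\|y\|/\sqrt\ell$ in some block, so
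$$\max_j\langle y,u_j\rangle\ge h\|y\|,\qquad h=\frac7{8\sqrt\ell}.$$

Apply Lemma II.3 with $z_j=a_j=(1,u_j)$ and the interior point $z_0=(1,0)$. The polytope $P$ has dimension $d$. On it, $\sum_jt_j=1$, $\sum_jt_ju_j=0$ and $\|A\|_F^2=2$.

A stable core of size less than $n$ yields a parameter $t$ and a nonzero vector $\varphi=(\lambda,-y)$ with $\varphi^TAF=0$ and $\lambda\ge h\|y\|$. Now
$$\|\varphi^TA\|^2=\sum_jt_j(\lambda-\langle y,u_j\rangle)^2\ge\lambda^2,\qquad\|\varphi\|^2\le\frac{2\lambda^2}{h^2}.$$
Consequently
$$\|A-AFA\|^2\ge\frac{h^2}2=\frac{49}{256\ell}\|A\|_F^2>\frac{\|A\|_F^2}r.$$
Thus $N(r,d)\ge d+\ell b+1=d+\Omega(r\log(2+d/r))$.

**Example 2.** We prove Theorem IV.1(iii). Let $a=2$ if $s=k$, and let $a=\min\{k,\lfloor4s/k\rfloor\}$ otherwise. Split the coordinates of $\mathbb R^k$ into blocks of size $a$ and at most one smaller block. Let $\nu$ be the dimension of the space of block diagonal symmetric matrices.

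Then $\nu>s$. This is clear if $s=k$ or $a=k$. In the remaining case, the full blocks cover at least $k/2$ coordinates, so $\nu\ge k(a+1)/4>s$.

Since $\kappa\ge1$, we may assume $d\ge2k$. Put
$$\eta=3(2k/d)^{1/(a-1)},\qquad\delta=\eta\sqrt k.$$
As $1/(a-1)\ge k/(4s)$, it suffices to prove $\kappa\ge1/(4k\delta)$. We may therefore also assume $\delta\le1/(4k)$.

By the usual volume argument, a maximal $\eta$-separated subset of the unit sphere of $\mathbb R^b$ has at most $2b(3/\eta)^{b-1}$ points. So at most $d$ points provide an $\eta$-net in every block. Add points to obtain $n=d+\nu$ unit vectors $v_j$, each lying in one block. After a small perturbation that preserves the net property, they are in general position. A nonzero quadratic form on a block then vanishes at fewer than $a(a+1)/2\le k^2$ of its points.

Let $z_j=v_jv_j^T$ and $z_0=I_k$. Suppose that $Y$ is block diagonal and symmetric, with $\|Y\|=1$ and $v_j^TYv_j\ge0$ for all $j$. Testing $Y$ on a net point near a lowest eigenvector gives $\lambda_{\min}(Y)\ge-2\eta^2>-1$. Hence $Y$ has a unit eigenvector $y$ with eigenvalue one, which we take in a single block, and
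$$Y\succeq yy^T-2\eta^2I.\tag{7}$$
In particular $\operatorname{tr}Y\ge1-2k\eta^2>0$. This shows that $z_0$ is interior to the cone generated by the $z_j$.

Apply Lemma II.3 with $a_j=(v_j,\eta e_j)\in\mathbb R^{k+n}$, where $e_j$ is the $j$th standard basis vector, and call the resulting $d$-parameter family $\tilde A$. Its first $k$ rows are orthonormal. Since $\sum_jt_j=k$, the remaining rows have Frobenius norm $\delta$. Thus $\|\tilde A-\tilde A_k\|_F\le\delta$.

A stable core of size $d+s<n$ yields a parameter $t$ and a matrix $Y$ as above such that
$$\tilde AF\tilde A=\sum_{j\in S}a_jG(j,:),\qquad S=\{j:v_j^TYv_j=0\},$$
for some matrix $G$ with rows indexed by $S$. By (7) and general position, $\sum_{j\in S}\langle y,v_j\rangle^2\le2k^2\eta^2$.

Let $\epsilon=\|\tilde A-\tilde AF\tilde A\|_F$ at this parameter. Comparing the last $n$ rows gives $\eta\|G\|_F\le\delta+\epsilon$. Comparing the first $k$ rows in the direction $y$ gives
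$$1-\epsilon\le\sqrt2\,k\eta\|G\|_F\le\sqrt2\,k(\delta+\epsilon).$$
Since $k\ge2$ and $\delta\le1/(4k)$, this forces $\epsilon\ge1/(4k)$. Hence $\kappa(k,d,s)\ge1/(4k\delta)$, as required.
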